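# Efficient dimension reduction in bounded heteroscedastic time series when smoothness exceeds half the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a time series whose conditional mean is an unknown function of $d$ linear combinations of past observations, and whose conditional variance is an unknown function of $\tilde d$ linear combinations of past squared residuals. The two functions have known Hölder smoothness $s,\tilde s\ge2$. We assume that the series is bounded and stationary with summable $\beta$-mixing coefficients, and impose density and nondegeneracy conditions, but no smoothness of the density. When $d<2s$ and $\tilde d<2\tilde s$, we estimate both subspaces at the root-$n$ rate, with a joint normal limit that accounts for the residuals being unobserved. The estimator is semiparametrically efficient if the third and fourth conditional moments involve no further lags. Slower rates are given for the remaining dimensions. When $d>2s$ and $\tilde d\le d$, no estimator of the variance subspace is root-$n$ consistent throughout the model, even if the mean subspace is known and the variance function is infinitely differentiable.

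*Keywords:* Balancing weights; Dimension reduction; Generated regressors; Heteroscedasticity; Semiparametric efficiency; Time series

## 1. Introduction

A forecast of a time series needs its conditional mean, and an assessment of the forecast's risk needs its conditional variance. In the AR-ARCH models that go back to Engle (1982), the mean is driven by past observations and the variance by past squared forecast errors. Sufficient dimension reduction keeps this structure and drops the parametric form. Park et al. (2009) developed it for the mean, and Park and Samadi (2014, 2020) for the variance and for both moments.

Da Silva, Sriram and Ke (2023), hereafter DSK, addressed the fact that the residuals driving the variance are not observed. For twice differentiable link functions, their Theorems 3.1–3.3 state the rate $(\ln n/n)^{2/(d+4)}$ for the $d$ mean directions and $(\ln n/n)^{2/(\tilde d+4)}$ for the $\tilde d$ variance directions. These are the rates for estimating the links themselves, and they come without a limit distribution. Samadi and De Alwis (2023) report asymptotic normality for Fourier estimators based on the score of the density of the lags. They treat the variance by applying the same method after the mean has been removed.

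More is known for independent data. Dalalyan et al. (2008) obtain the root-$n$ rate, up to a logarithm, for at most four mean directions. Efficient or locally efficient estimators of mean and variance indices appear in Ma and Zhu (2014, 2019), Luo et al. (2014) and Lian et al. (2015); see also Na and Kolar (2021). In these papers the argument of the variance function is observed. Here it contains the unknown mean function, evaluated at several earlier times. General theory for generated regressors (Mammen et al., 2016) and for time series sieves (Chen et al., 2014) imposes further smoothness or high-level conditions. We know of no earlier work that attains the joint efficiency bound in the DSK model, or that determines when the unknown mean prevents root-$n$ estimation of the variance directions.

In this article we do both, for links of smoothness $s,\tilde s\ge2$ and under the boundedness, mixing, density and nondegeneracy assumptions of Appendix A. A new estimator is root-$n$ consistent and asymptotically normal when $d<2s$ and $\tilde d<2\tilde s$. It is efficient under a Markov-type condition on the third and fourth moments. With the two derivatives assumed by DSK, this covers all $d,\tilde d\le3$, and our rate for the mean directions is faster than theirs for every $d$. Conversely, if $d>2s$ and $\tilde d\le d$, root-$n$ estimation of the variance directions is impossible. The threshold on $d$ is therefore sharp, apart from the case of equality.

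The estimator corrects a pilot fit with balancing weights, as in Hirshberg and Wager (2021). The weights are predictable, as in the online debiasing of Deshpande et al. (2023). We compute them by chained exponential weighting (Cesa-Bianchi and Lugosi, 1999; Gaillard and Gerchinovitz, 2015), and use the stability of the updates to handle dependence, an idea found in Agarwal and Duchi (2013). The unobserved residuals are handled by balancing over the nonlinear model itself. Lemmas B.3 and B.4 show that this leaves a remainder involving no estimation error of a derivative. The lower bound uses correlated random perturbations, as in Robins et al. (2009), superposed over scales in the manner of Ritov and Bickel (1990).

Section 2 introduces the model and its information matrix. Section 3 defines the estimator and states the theorems, and Section 4 concludes. The assumptions are in Appendix A and the proofs in Appendix B.

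## 2. Notations and assumptions

Let $\mathcal F_t=\sigma(x_u:u\le t)$. Fix known integers $1\le d<p$ and $1\le\tilde d<q$, and put $m=p+q$. We observe $x_{1-m},\dots,x_n$. We read the DSK model as conditional on the whole past:
$$E(x_t\mid\mathcal F_{t-1})=f_0\{\Phi_0^\top(x_{t-1},\dots,x_{t-p})^\top\},\tag{2.1}$$
$$\operatorname{Var}(x_t\mid\mathcal F_{t-1})=g_0\{\Gamma_0^\top(\varepsilon_{t-1}^2,\dots,\varepsilon_{t-q}^2)^\top\}.\tag{2.2}$$
Here $\varepsilon_t=x_t-E(x_t\mid\mathcal F_{t-1})$, and $\Phi_0\in\mathbb R^{p\times d}$ and $\Gamma_0\in\mathbb R^{q\times\tilde d}$ have orthonormal columns. The standardized errors need not be independent.

We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors. Squares of vectors are taken entrywise. With $k=\lceil s\rceil-1$, the Hölder norm $\|f\|_s$ is the sum of the suprema of the derivatives of order at most $k$ and the $(s-k)$-Hölder constant of the $k$th derivative. It is rotation invariant. Let $\mathcal E$ be the set of $\eta=(\Phi,f,\Gamma,g)$ with orthonormal $\Phi,\Gamma$ and $\|f\|_s,\|g\|_{\tilde s}\le L$. The target is the value at $\eta_0$ of $\Pi(\eta)=(\Phi\Phi^\top,\Gamma\Gamma^\top)$.

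Let $W_t=(x_{t-1},\dots,x_{t-m})^\top\in\mathcal W=[-L,L]^m$. We use $\pi$ for its law and its density, and $\pi(h)=\int h\,d\pi$. For $w\in\mathcal W$ put $X_j=(w_{j+1},\dots,w_{j+p})^\top$, $0\le j\le q$, and define
$$\mu_\eta=f(\Phi^\top X_0),\qquad e_\eta=\{w_j-f(\Phi^\top X_j)\}_{j=1}^q,\qquad V_\eta=\Gamma^\top e_\eta^2,$$
$$v_\eta=g(V_\eta),\qquad M_\eta=(\mu_\eta,\ v_\eta+\mu_\eta^2)^\top.$$
At $\eta_0$ these are written $\mu_0,e,V,v_0,M_0$, and $U_j=\Phi_0^\top X_j$. With $Y_t=(x_t,x_t^2)^\top$, the model says that $\xi_t=Y_t-M_0(W_t)$ is a martingale difference sequence. Let $\Sigma(w)=\operatorname{Var}(Y_t\mid W_t=w)$.

Let $\Theta$ be the Euclidean space of pairs $\theta=(A,B)$ of $p\times d$ and $q\times\tilde d$ matrices with $\Phi_0^\top A=0$ and $\Gamma_0^\top B=0$. Any pair of subspaces near the true pair is spanned by
$$\Phi(A)=(\Phi_0+A)(I+A^\top A)^{-1/2},\qquad\Gamma(B)=(\Gamma_0+B)(I+B^\top B)^{-1/2}$$
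for a unique small $\theta$, and $|\theta|$ is comparable to $|\Pi-\Pi(\eta_0)|$. For such $\eta$ we rotate the links so that $\Phi=\Phi(A)$ and $\Gamma=\Gamma(B)$.

The derivative of $M_\eta$ in the direction $\theta$, with perturbations $a$ of $f_0$ and $b$ of $g_0$, is
$$D[\theta,a,b]=Q\begin{pmatrix}\dot\mu_0\\ \dot v\end{pmatrix},\qquad Q=\begin{pmatrix}1&0\\2\mu_0&1\end{pmatrix},$$
where, with $c_j=2e_j\{\Gamma_0\nabla g_0(V)\}_j$,
$$\dot\mu_j=\nabla f_0(U_j)^\top A^\top X_j+a(U_j),\qquad \dot v=\nabla g_0(V)^\top B^\top e^2+b(V)-\sum_{j=1}^qc_j\dot\mu_j.\tag{2.3}$$
The last sum is the effect of not observing the residuals.

Let $\mathcal N$ be the closure in $L^2(\pi;\mathbb R^2)$ of $\{D[0,a,b]:a,b\in C_c^\infty\}$. Let $\tilde D\theta$ be the residual from projecting $D[\theta,0,0]$ on $\mathcal N$ in the inner product $\pi(h^\top\Sigma^{-1}h')$. The information matrix is
$$\mathcal I=\pi(\tilde D^\top\Sigma^{-1}\tilde D).$$

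Finally, put $\tau=\max(d/s,\tilde d/\tilde s)$ and give $\mathcal E$ the pseudometric $\max\{|\Pi(\eta)-\Pi(\eta')|,\|M_\eta-M_{\eta'}\|_\infty\}$. On a bounded subset of $\mathbb R^d$, a ball of $s$-Hölder functions has uniform $\epsilon$-entropy $O(\epsilon^{-d/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). All our links are Lipschitz and have bounded arguments. Hence
$$\text{every $\epsilon$-separated subset of $\mathcal E$ has at most $\exp(C\epsilon^{-\tau})$ points},\qquad0<\epsilon\le1.\tag{2.4}$$
Throughout, $C$ denotes constants that do not depend on $n$.

## 3. Estimation methodology

### 3.1. Chained exponential weights

Let $\mathcal K$ be a totally bounded subset of a normed space that contains $0$ and lies in the ball of radius $\rho\le1$. Linear functionals $\ell_1,\dots,\ell_N$ of norm at most $H$ are revealed one at a time. Before $\ell_t$ is revealed we choose a vector $h_t$ as follows.

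Put $\epsilon_j=\rho2^{-j}$, and let $J$ be the first $j\ge1$ with $\epsilon_j\le N^{-1/\tau}$. Let $\mathcal K_0=\{0\}$, and let $\mathcal K_j$ be a maximal $\epsilon_j$-separated subset of $\mathcal K$ containing $0$. Set
$$\mathcal L_j=\{\pm(h-h'):h\in\mathcal K_j,\ h'\in\mathcal K_{j-1},\ \|h-h'\|\le3\epsilon_j\},\qquad\gamma_j=\frac{\epsilon_j^{-1-\tau/2}}{H\sqrt N},$$
$$h_t=\sum_{j=1}^J\frac{\sum_{h\in\mathcal L_j}h\exp\{\gamma_j\sum_{u<t}\ell_u(h)\}}{\sum_{h\in\mathcal L_j}\exp\{\gamma_j\sum_{u<t}\ell_u(h)\}}.\tag{3.1}$$

### 3.2. A sequential estimation procedure

Set $n_0=\lceil n/\ln n\rceil$, $N=n-n_0$ and
$$r=n^{-1/(2+\tau)}\ln n,\qquad\rho=e^{-\sqrt{\ln n}},\qquad\lambda=\begin{cases}\sqrt n\,\ln n,&\tau<2,\\ n^{1/\tau}(\ln n)^{-4},&\tau\ge2.\end{cases}$$
Write $\|h\|_{n_0}^2=n_0^{-1}\sum_{t=1}^{n_0}|h(W_t)|^2$. The symbol $\operatorname{av}$ denotes the average over $n_0<t\le n$.

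**Step 1: Initial estimation.** Let $\bar\eta$ minimize $\sum_{t=1}^{n_0}|Y_t-M_\eta(W_t)|^2$ over a fixed maximal $n^{-1/(2+\tau)}$-separated subset of $\mathcal E$. Put $\bar M=M_{\bar\eta}$ and
$$K=\{\eta\in\mathcal E:\|M_\eta-\bar M\|_{n_0}<r,\ |\Pi(\eta)-\Pi(\bar\eta)|<\rho\},$$
$$\mathcal S=\{w:\sup\nolimits_{\eta\in K}|M_\eta(w)-\bar M(w)|\le\rho\}.$$
Divide $\mathcal W$ into $\lceil\ln n\rceil^m$ equal cubes. On each cube let $\hat\Sigma$ be the empirical covariance of those $Y_t$, $1\le t\le n_0$, whose $W_t$ lies in the cube (zero if there are none), with eigenvalues below $1/L$ raised to $1/L$.

**Step 2: Balancing weights.** Fix an entry $\psi$ of $\Pi$. Consider pairs $h=(h^0,h^1)$ of a number and a bounded function $\mathcal W\to\mathbb R^2$, with norm $\max(|h^0|,\|h^1\|_\infty)$. Let
$$\mathcal K=\{h_\eta:\eta\in K\},\qquad h_\eta=\big(\psi(\eta)-\psi(\bar\eta),\ (M_\eta-\bar M)1_{\mathcal S}\big).$$
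Run (3.1) over the times $t=n_0+1,\dots,n$, with $H=1+\ln n$, $\hat\Sigma_t=\hat\Sigma(W_t)$ and
$$\alpha_t=\hat\Sigma_t^{-1/2}\operatorname{clip}\{\lambda\hat\Sigma_t^{-1/2}h_t^1(W_t)\},\qquad\ell_t(h)=h^0-\alpha_t^\top h^1(W_t).\tag{3.2}$$
Here clip is the projection on the disc of radius $\ln n$, and we take $L\ge1$. The weight $\alpha_t$ is $\mathcal F_{t-1}$-measurable and vanishes if $W_t\notin\mathcal S$.

**Step 3: Estimation of $\Phi_0$ and $\Gamma_0$.** For each entry, put
$$\hat\psi=\psi(\bar\eta)+\operatorname{av}\alpha_t^\top\{Y_t-\bar M(W_t)\}.\tag{3.3}$$
Assemble these into two symmetric matrices. Let $\hat\Phi$ and $\hat\Gamma$ contain their leading $d$ and $\tilde d$ eigenvectors, and let $\hat\theta$ be the coordinate of the estimated subspaces. Its true value is $0$.

All nets and suprema can be taken in a fixed countable dense subset of $\mathcal E$, which makes the procedure measurable.

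**Theorem 3.1 (Joint estimator).** *Suppose that (A1)–(A4) of Appendix A hold. Then $\mathcal I$ is positive definite. If $d<2s$ and $\tilde d<2\tilde s$, then*
$$\sqrt n\,\hat\theta=\mathcal I^{-1}\frac1{\sqrt n}\sum_{t=1}^n\tilde D(W_t)^\top\Sigma(W_t)^{-1}\xi_t+o_p(1)\ \Rightarrow\ N(0,\mathcal I^{-1}).\tag{3.4}$$
*Otherwise $|\hat\theta|=O_p\{n^{-1/\tau}(\ln n)^4\}$.*

**Theorem 3.2 (Mean estimator).** *Suppose that (A1)–(A4) hold. Apply the procedure with $Y_t=x_t$, $M_\eta=\mu_\eta$, $\Pi=\Phi\Phi^\top$ and $\tau=d/s$. Whatever the value of $\tilde d$, the error $|\hat\Phi\hat\Phi^\top-\Phi_0\Phi_0^\top|$ is $O_p(n^{-1/2})$ if $d<2s$, and $O_p\{n^{-s/d}(\ln n)^4\}$ otherwise.*

To formulate efficiency, take $\theta=(A,B)\in\Theta$ and $a,b\in C_c^\infty$, and let
$$\eta_n=\big(\Phi(A/\sqrt n),\ f_0+a/\sqrt n,\ \Gamma(B/\sqrt n),\ g_0+b/\sqrt n\big).\tag{3.5}$$
Define local alternatives, which keep the law of the observations before time $1$, by
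$$\frac{dP_n}{dP}=\prod_{t=1}^n\big\{1+(M_{\eta_n}-M_0)(W_t)^\top\Sigma(W_t)^{-1}\xi_t\big\}.\tag{3.6}$$
An estimator $\check\theta$ is *regular* if $\sqrt n\,\check\theta-\theta$ has the same limit law under all these sequences.

**Theorem 3.3 (Efficiency).** *Suppose that (A1)–(A5) hold. For large $n$, $P_n$ satisfies (2.1)–(2.2) at times $1,\dots,n$ with parameter $\eta_n$. The limit law of every regular estimator is a convolution of $N(0,\mathcal I^{-1})$ with another law. If $d<2s$ and $\tilde d<2\tilde s$, then $\hat\theta$ is regular and attains this bound.*

**Theorem 3.4 (Necessity of the threshold).** *Let $d>2s$ and $\tilde d\le d$. There are constants $L,c_0>0$ with the following property. For every sequence of estimators $\check\Gamma_n$ there is a law satisfying (A1)–(A5) under which*
$$\limsup_{n\to\infty}P\Big\{|\check\Gamma_n\check\Gamma_n^\top-\Gamma_0\Gamma_0^\top|\ge c_0\,n^{-2s/(2s+d)}(\ln n)^{-4}\Big\}\ge\frac12.$$
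*The law can be taken geometrically mixing, with $\Phi_0$ equal to the first $d$ coordinate vectors, $\Gamma_0$ nonnegative and $g_0\in C^\infty$.*

**Remark 3.1.** Take $s=\tilde s=2$ and ignore logarithms. The exponents of $1/n$ compare as follows.

| | DSK | This article |
|---|---|---|
| Mean subspace | $2/(d+4)$ | $\min(1/2,\,2/d)$ |
| Variance subspace | $2/(\tilde d+4)$ | $\min(1/2,\,2/d,\,2/\tilde d)$ |

The first exponent is always improved, and the second whenever $d<\tilde d+4$. Some restriction on $d$ is unavoidable. For $d>2\tilde d+4$, Theorem 3.4 shows that no estimator has the DSK variance rate throughout our model. The laws in that theorem have disconnected supports, whereas DSK assume interval supports, so this is not literally a counterexample to their statement. For $\tilde d+4\le d\le2\tilde d+4$ we neither improve their variance rate nor exclude it.

**Remark 3.2.** Let $m_k=E(\varepsilon_t^k\mid W_t)$. Since $\xi_t=Q(\varepsilon_t,\varepsilon_t^2-v_0)^\top$,
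$$D^\top\Sigma^{-1}D=\frac{\dot\mu_0^2}{v_0}+\frac{(\dot v-m_3\dot\mu_0/v_0)^2}{m_4-v_0^2-m_3^2/v_0}.$$
The first term is the information used by weighted least squares, the criterion of DSK. By (2.3), the second term also involves the mean parameters. The joint estimator uses both.

## 4. Concluding remarks

Under our assumptions, both subspaces can be estimated efficiently once each link has smoothness above half its dimension. The procedure estimates no derivative or density, and does not compute the projection that defines $\tilde D$. Below this threshold for the mean link, and for $\tilde d\le d$, the unobserved residuals alone destroy root-$n$ estimation of the variance subspace.

The results concern a new estimator, not the Nadaraya–Watson iteration of DSK. It uses very large nets, so it establishes what is statistically attainable rather than providing a practical algorithm. We do not determine the exact rate for $\tau\ge2$, nor whether the condition on $\tilde d$ is necessary.

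## Appendix A. Assumptions and notations

Equations (2.1)–(2.2) hold throughout, and $s,\tilde s\ge2$ and $L\ge1$ are known.

**(A1)** The series is strictly stationary, $|x_t|\le L$, and its absolute regularity coefficients satisfy $\sum_k\beta(k)<\infty$.

**(A2)** There is an open set $\Omega\subset\mathcal W$ with $\pi(\Omega)=1$, and $\pi$ has a density that is bounded and bounded away from zero on each compact subset of $\Omega$.

**(A3)** $\Sigma(w)\ge L^{-1}I$, and the matrices $\pi\{\nabla f_0(U_0)\nabla f_0(U_0)^\top\}$ and $\pi\{\nabla g_0(V)\nabla g_0(V)^\top\}$ are nonsingular.

**(A4)** $\|f_0\|_s<L$ and $\|g_0\|_{\tilde s}<L$.

**(A5)** $\operatorname{Var}(Y_t\mid\mathcal F_{t-1})=\Sigma(W_t)$.

**Remark A.1.** Boundedness is implicit in DSK. Their index densities are bounded below on intervals, so the indices are bounded. Their $\Gamma$ is nonnegative, so $\varepsilon_t$, and hence $x_t$, is bounded too. In other respects the assumptions differ. We use absolute regularity where they use strong mixing, and (A2) concerns the joint density of the lags rather than the densities of the indices. We also require a known $L$, a lower bound on $\Sigma$, and rank conditions that identify the subspaces. For a Markov chain of order $m$, (A5) is automatic. If its transition density is bounded and lower semicontinuous, then so is $\pi$, by Fatou's lemma, and (A2) holds with $\Omega=\{\pi>0\}$.

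For $\eta\in\mathcal E$ put
$$\delta_j=f(\Phi^\top X_j)-f_0(U_j),\qquad\Lambda_\eta^0=|M_\eta-M_0|+\sum_{j=1}^q|\delta_j|,\qquad\Lambda_\eta=\Lambda_\eta^0+|\theta|.$$
By stationarity, $X_0,\dots,X_q$ have the same law under $\pi$. Therefore the open set
$$\Omega'=\{w\in\Omega:e_j\ne0\text{ and }U_j\in U_0(\Omega)\text{ for }1\le j\le q\}$$
has probability one. The map $T_\eta(w)=(e_\eta(w),w_{q+1},\dots,w_m)$ is triangular. It is a $C^1$ diffeomorphism of $\mathbb R^m$ with Jacobian one, and $T_\eta$ and $T_\eta^{-1}$ are Lipschitz uniformly in $\eta$.

We write $\mathrm{Lip}_c$ for compactly supported Lipschitz functions, and $U_*\omega$ for the density of the image of $\omega(w)\,dw$ under a map $U$.

## Appendix B. Proofs of the theorems in Section 3

### B.1. Two lemmas on sequential weights

**Lemma B.1.** *In Section 3.1, suppose that $\mathcal K$ satisfies the bound (2.4) and $\rho\ge N^{-1/\tau}$. Put*
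$$\kappa=N^{-1/\tau}+N^{-1/2}\sum_{j=1}^J\epsilon_j^{1-\tau/2}.$$
*Then $h_1=0$, $\|h_{t+1}-h_t\|\le C\kappa$, and for every sequence of functionals*
$$\sup_{h\in\mathcal K}\Big|\frac1N\sum_t\ell_t(h)\Big|\le\frac1N\sum_t\ell_t(h_t)+CH\kappa.$$
*Moreover, $|\ell(h_t)|\le2J\sup_{\mathcal K}|\ell|$ for every linear functional $\ell$.*

*Proof.* The symmetry of $\mathcal L_j$ gives $h_1=0$, and the last assertion follows from (3.1). Let $h_{t,j}$ be the $j$th summand there. On $\mathcal L_j$ we have $|\ell_t|\le3H\epsilon_j$, and $\ln\#\mathcal L_j\le C\epsilon_j^{-\tau}$. Apply Hoeffding's lemma to the ratios of successive denominators in (3.1), and multiply over $t$. This gives
$$\max_{h\in\mathcal L_j}\sum_t\ell_t(h)-\sum_t\ell_t(h_{t,j})\le\frac{\ln\#\mathcal L_j}{\gamma_j}+\frac{\gamma_jN(3H\epsilon_j)^2}2\le CH\sqrt N\epsilon_j^{1-\tau/2}.$$
Every element of $\pm\mathcal K$ is within $\epsilon_J$ of a sum of one element from each $\mathcal L_j$. Summing over $j$ proves the inequality.

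The derivative of a mean along an exponential tilt is a covariance. Hence $\|h_{t+1,j}-h_{t,j}\|\le C\gamma_jH\epsilon_j^2=CN^{-1/2}\epsilon_j^{1-\tau/2}$, which gives the bound on the increments. ∎

Note that $J=O(\ln N)$ and
$$\kappa\le N^{-1/\tau}+CN^{-1/2}\rho^{1-\tau/2}\quad(\tau<2),\qquad\kappa\le CN^{-1/\tau}\ln N\quad(\tau\ge2).\tag{B.1}$$

**Lemma B.2.** *Let $F_t$, $t\ge t_0$, be jointly measurable random functions on $\mathcal W$ with $F_{t_0}=0$. Suppose that each $F_{u+1}-F_u$ is $\mathcal F_u$-measurable and bounded by $\kappa$. Then $|E\{F_t(W_t)-\pi(F_t)\}|\le C\kappa$.*

*Proof.* The joint law of the past up to time $u$ and $W_t$ is within total variation $\beta(t-m-u)$ of the product of its marginals, where $\beta(k)=1$ for $k\le0$. So the increment $F_{u+1}-F_u$ contributes at most $2\kappa\beta(t-m-u)$. Sum over $u<t$ and use (A1). ∎

### B.2. Two lemmas on the structure of the model

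Let $\mathcal A$ be the linear space of functions $\alpha=Q^{-\top}\omega/\pi$, where $\omega=(\omega_1,\omega_2)\in\mathrm{Lip}_c(\Omega)\times\mathrm{Lip}_c(\Omega')$ satisfies
$$V_*\omega_2=0,\qquad U_{0*}\omega_1=\sum_{j=1}^qU_{j*}(c_j\omega_2).\tag{B.2}$$
These functions are bounded, by (A2). By (2.3) and (B.2), $\pi(\alpha^\top D[0,a,b])=0$ whenever $a(U_0)$ and $b(V)$ are square integrable. For $\vartheta\in\Theta$ let
$$\mathcal A_\vartheta=\{\alpha\in\mathcal A:\pi(\alpha^\top D[\theta,0,0])=\vartheta^\top\theta\text{ for all }\theta\in\Theta\}.$$

**Lemma B.3.** *The matrix $\mathcal I$ is positive definite. For each $\vartheta$, the function $\alpha_\vartheta^*=\Sigma^{-1}\tilde D\mathcal I^{-1}\vartheta$ is an $L^2(\pi)$ limit of elements of $\mathcal A_\vartheta$.*

*Proof.* We begin with two facts about a map $U$ and its domain, which may be either $U_0$ on $\Omega$ or $V$ on $\Omega'$. Each point of the domain has a chart $(u,y)$ onto a product of open boxes, with $u=U$ and with a Lipschitz, nonvanishing Jacobian determinant. For $U_0$ the chart is a rotation. For $V$ it is $T_{\eta_0}$, followed by squaring the first $q$ coordinates and rotating them.

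Take $\chi$ and $\chi'$ in $\mathrm{Lip}_c$ of the two boxes. The measure $\chi(u)\chi'(y)\,du\,dy$ equals $\omega(w)\,dw$ for some $\omega\in\mathrm{Lip}_c$, and $U_*\omega=\chi\int\chi'$. This has two consequences.

(i) By a partition of unity, every function in $\mathrm{Lip}_c$ of the range of $U$ equals $U_*\omega$ for some $\omega\in\mathrm{Lip}_c$.

(ii) Suppose that $h$ is locally integrable and $\int h\omega=0$ for every $\omega\in\mathrm{Lip}_c$ with $U_*\omega=0$. Then $h$ is a function of $U$ almost everywhere. To see this, consider the functions $u\mapsto\int h(u,y)\chi'(y)\,dy$, over all charts and all $\chi'$ with integral one. Testing $h$ against differences of the functions $\omega$ above shows that any two of them agree almost everywhere on their common domain. Through a countable atlas they define one function $a$. In each chart $h-a(u)$ annihilates all products $\chi\chi'$, so it vanishes.

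Now let $h=(h_1,h_2)$ be square integrable, with $Qh$ orthogonal to $\mathcal A$ in $L^2(\pi;\mathbb R^2)$. That is, $\int\omega^\top h\,dw=0$ under (B.2). Taking $\omega_2=0$ and using (ii) gives $h_1=a(U_0)$. Subtracting $D[0,a,0]$ from $Qh$, we may suppose that $h_1=0$.

Let $\omega_2\in\mathrm{Lip}_c(\Omega')$ satisfy $V_*\omega_2=0$. Each $c_j$ is Lipschitz and each $U_j$ is linear. By the definition of $\Omega'$, the sum in (B.2) therefore belongs to $\mathrm{Lip}_c(U_0(\Omega))$. By (i), some $\omega_1$ completes $\omega_2$ to a solution of (B.2). Hence $\int\omega_2h_2=0$, and (ii) gives $h_2=b(V)$.

We have shown that $\mathcal A^\perp$ consists exactly of the $D[0,a,b]$ with $a(U_0),b(V)\in L^2(\pi)$. This closed space equals $\mathcal N$, because $C_c^\infty$ is dense in both $L^2$ spaces, the $c_j$ are bounded and the $U_j$ have a common law. In particular, $\mathcal A$ is dense in $\mathcal N^\perp$.

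Suppose that $\theta^\top\mathcal I\theta=0$. Then $D[\theta,0,0]=D[0,a,b]$ for some square integrable $a,b$. The first coordinate reads $\nabla f_0(U_0)^\top A^\top X_0=a(U_0)$. In a chart, the left side is linear in $y$ and the right side is free of $y$. Hence $A\nabla f_0(U_0)=0$ almost everywhere, and (A3) gives $A=0$ and $a(U_0)=0$. The second coordinate now reads $\nabla g_0(V)^\top B^\top e^2=b(V)$, and the same argument gives $B=0$.

By the definition of $\tilde D$,
$$\pi(\alpha_\vartheta^{*\top}D[\theta,a,b])=\vartheta^\top\theta.\tag{B.3}$$
So $\alpha_\vartheta^*\in\mathcal N^\perp$, and it is the limit of some $\alpha_k\in\mathcal A$. Then $\alpha_k\in\mathcal A_{\vartheta_k}$ with $\vartheta_k\to\vartheta$. The linear map from $\mathcal A$ to $\Theta$ that sends $\mathcal A_\vartheta$ to $\vartheta$ thus has dense range. As $\Theta$ is finite dimensional, this map has a linear right inverse. Adding the image of $\vartheta-\vartheta_k$ under this inverse to $\alpha_k$ completes the proof. ∎

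**Lemma B.4.** *Let $\alpha\in\mathcal A_\vartheta$. There is a compact $\mathcal C\subset\Omega$ containing the support of $\alpha$ such that, uniformly over $\eta\in\mathcal E$ with $\sup_{\mathcal C}\Lambda_\eta$ sufficiently small,*
$$\big|\pi\{\alpha^\top(M_\eta-M_0)\}-\vartheta^\top\theta\big|\le C\int_{\mathcal C}\Lambda_\eta^2\,dw.$$

*Proof.* Let $\mathcal C$ be the union of a compact neighbourhood of $\operatorname{supp}\omega_1$ in $\Omega$ and a compact neighbourhood $\mathcal C'$ of $\operatorname{supp}\omega_2$ in $\Omega'$. Put $a=f-f_0$, $b=g-g_0$ and $\Lambda=\Lambda_\eta$. We have $e_{\eta,j}=e_j-\delta_j$, and the gradients of $f_0,g_0$ are Lipschitz. Taylor expansion of these two fixed functions gives, pointwise,
$$\begin{aligned}M_\eta-M_0&=Q(\delta_0,\ v_\eta-v_0)^\top+O(\Lambda^2),\\ \delta_j&=a(\Phi^\top X_j)+\nabla f_0(U_j)^\top A^\top X_j+O(\Lambda^2),\\ v_\eta-v_0&=b(V_\eta)+\nabla g_0(V)^\top B^\top e^2-\textstyle\sum_{j=1}^qc_j\delta_j+O(\Lambda^2).\end{aligned}$$
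In particular, $a(\Phi^\top X_j)=O(\Lambda)$ and $b(V_\eta)=O(\Lambda)$.

Since $\pi(\alpha^\top D[\theta,a,b])=\vartheta^\top\theta$, it suffices to replace $a(\Phi^\top X_j)$ by $a(U_j)$ and $b(V_\eta)$ by $b(V)$ under the integrals. We do so by moving each displacement onto the Lipschitz weight.

For $a$, the weight $\chi$ is $\omega_1$ or $c_j\omega_2$. Choose an orthogonal matrix $O$ with $\Phi_0^\top O=\Phi^\top$ and $|O-I|\le C|\theta|$. Let $S$ apply $O$ to the block $X_j$ of $w$. A change of variables gives
$$\int\chi\{a(U_j)-a(\Phi^\top X_j)\}\,dw=\int(\chi\circ S-\chi)\,a(\Phi^\top X_j)\,dw.$$
For small $\theta$ we have $|\chi\circ S-\chi|\le C|\theta|1_{\mathcal C}$, so this is $O(\int_{\mathcal C}\Lambda^2)$.

For $b$, choose an orthogonal $O$ with $\Gamma_0^\top O=\Gamma^\top$ and $|O-I|\le C|\theta|$. Define
$$Z(e,y)=\big(\{\operatorname{sign}(e_j)(Oe^2)_j^{1/2}\}_{j=1}^q,\ y\big),\qquad S=T_{\eta_0}^{-1}\circ Z\circ T_\eta.$$
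On compact sets where no $e_j$ vanishes, $Z$ and $Z^{-1}$ are within $C|\theta|$ of the identity in $C^1$. Also $|T_\eta-T_{\eta_0}|\le\Lambda$, and both of these maps have Jacobian one. So $S$ is injective on $\mathcal C'$, and there
$$V\circ S=V_\eta,\qquad|S(w)-w|+|\det\nabla S(w)-1|\le C\Lambda(w).$$
For $w\in\operatorname{supp}\omega_2$, the Lipschitz property of $T_\eta^{-1}$ gives
$$|S^{-1}(w)-w|\le C|Z^{-1}T_{\eta_0}(w)-T_\eta(w)|\le C\Lambda(w).$$
Hence $S(\mathcal C')$ contains $\operatorname{supp}\omega_2$, and
$$\int\omega_2\{b(V)-b(V_\eta)\}\,dw=\int_{\mathcal C'}\{(\omega_2\circ S)\det\nabla S-\omega_2\}\,b(V_\eta)\,dw.$$
Both factors in the last integrand are $O(\Lambda)$. ∎

### B.3. The initial estimator

Put $\nu=\min(1/2,1/\tau)$ and $R_n=r^2+\rho n^{-\nu}(\ln n)^2$. Note that $r^2\le n^{-\nu}(\ln n)^2$. Also, $\rho$ tends to zero faster than any power of $1/\ln n$ and more slowly than any power of $1/n$.

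**Lemma B.5.** *There are events $G_n\in\mathcal F_{n_0}$ with $P(G_n)\to1$ such that the following hold on $G_n$, with deterministic bounds, for all large $n$.*

*(a) For each fixed compact $\mathcal C\subset\Omega$, uniformly in $\eta\in K$, we have $\sup_{\mathcal C}\Lambda_\eta=o(\rho)$ and $|\theta|^2+\int_{\mathcal C}\Lambda_\eta^2\le CR_n$. In particular, $\mathcal C\subset\mathcal S$.*

*(b) $K$ contains $\eta_0$, and contains $\eta_n$ for each fixed direction in (3.5).*

*In addition, $\hat\Sigma$ is uniformly bounded and $\operatorname{av}E|\hat\Sigma_t-\Sigma(W_t)|\to0$.*

*Proof.* The $\xi_t$ are bounded martingale differences. For a fixed bounded function $h$, Hoeffding's lemma gives
$$E\exp\Big\{\pm u\sum_{t=1}^{n_0}h(W_t)^\top\xi_t-Cu^2n_0\|h\|_{n_0}^2\Big\}\le1.$$
Take $u=1/(4C)$ and use a union bound with (2.4). With probability tending to one, all $h=M_\eta-M_0$ with $\eta$ in the net of Step 1 satisfy
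$$\Big|\sum_{t=1}^{n_0}h(W_t)^\top\xi_t\Big|\le\tfrac14n_0\|h\|_{n_0}^2+Cn^{\tau/(2+\tau)}.$$
Compare the criterion at $\bar\eta$ with its value at the net point nearest to $\eta_0$. This gives $\|\bar M-M_0\|_{n_0}^2\le Cn^{-2/(2+\tau)}\ln n\le r^2/4$.

Next consider the two classes $\{|M_\eta-M_0|^2\}$ and $\{(|M_\eta-M_0|\wedge\rho)^2/\rho\}$, indexed by $\mathcal E$. They contain zero, are uniformly bounded and satisfy (2.4) uniformly in $n$. After rescaling, apply Lemma B.1 with radius one, horizon $n_0$ and $\ell_t(h)=h(W_t)-\pi(h)$. Lemma B.2 bounds $E\ell_t(h_t)$. For both classes we obtain
$$E\sup_h\Big|n_0^{-1}\sum_{t=1}^{n_0}h(W_t)-\pi(h)\Big|\le Cn_0^{-\nu}\ln n=o\{n^{-\nu}(\ln n)^2\}.$$
Let $G_n$ be the event that both suprema are at most $n^{-\nu}(\ln n)^2$ and that $\|\bar M-M_0\|_{n_0}\le r/2$.

On $G_n$, each $\eta\in K$ has $\|M_\eta-M_0\|_{n_0}\le2r$. Since every $\delta_j$ has the law of $\delta_0$,
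$$\pi\{(\Lambda_\eta^0)^2\}\le Cn^{-\nu}(\ln n)^2,\qquad\pi\{(\Lambda_\eta^0\wedge\rho)^2\}\le CR_n.\tag{B.4}$$
The functions $\Lambda_\eta^0$ are uniformly Lipschitz, and $\pi$ is bounded below near $\mathcal C$. The first bound therefore gives
$$\sup_{\mathcal C}\Lambda_\eta^0\le C\{n^{-\nu}(\ln n)^2\}^{1/(m+2)}=o(\rho).$$
The truncation in the second bound is thus inactive on $\mathcal C$, and $\int_{\mathcal C}(\Lambda_\eta^0)^2\le CR_n$.

It remains to control $\theta$. If $M_\eta=M_0$ almost everywhere, then $\mu_\eta=\mu_0$, $e_\eta=e$ and $v_\eta=v_0$ on $\Omega$. Differentiating, in the coordinates $e^2$ for the variance, gives
$$\Phi\nabla f(\Phi^\top X_0)=\Phi_0\nabla f_0(U_0),\qquad\Gamma\nabla g(V_\eta)=\Gamma_0\nabla g_0(V)\qquad\text{on }\Omega'.$$
By (A3), $\Pi(\eta)=\Pi(\eta_0)$. The space $\mathcal E$ is compact by the Arzelà–Ascoli theorem, so (B.4) forces $\theta\to0$ uniformly over $K$.

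Now apply Lemma B.4, with $\vartheta$ running through a basis of $\Theta$. It gives $|\theta|\le CR_n^{1/2}+C|\theta|^2$, hence $|\theta|\le CR_n^{1/2}=o(\rho)$. This proves (a). Part (b) follows because $\bar\eta\in K$, $\eta_n\in\mathcal E$ eventually by (A4), and $\eta_n$ is within $O(n^{-1/2})$ of $\eta_0$.

Finally, let $Z_t$ be $1$ or an entry of $Y_t$ or $Y_tY_t^\top$. For each cube, the average of $Z_t1\{W_t\in\text{cube}\}$ over $t\le n_0$ has variance $O(1/n_0)$, by (A1). There are $O\{(\ln n)^m\}$ cubes, so the difference between empirical and population cube means has expected $L^1(\pi)$ norm $o(1)$. The population cube means converge in $L^1(\pi)$ to $E(Z_t\mid W_t=\cdot)$, by approximation with continuous functions.

Raising eigenvalues is a projection on a convex set that contains $\Sigma(w)$. Hence $E\pi(|\hat\Sigma-\Sigma|)\to0$. Replacing $\pi$ by evaluation at $W_t$ costs at most $C\beta(t-m-n_0)$, whose average tends to zero. ∎

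### B.4. Proof of Theorems 3.1 and 3.2

Positive definiteness is part of Lemma B.3. Fix an entry $\psi$ and write $\psi(\eta)-\psi(\eta_0)=\vartheta^\top\theta+O(|\theta|^2)$. Put
$$\alpha^*=\alpha_\vartheta^*,\qquad\sigma^2=\pi(\alpha^{*\top}\Sigma\alpha^*)=\vartheta^\top\mathcal I^{-1}\vartheta,\qquad\Delta=\sup_{h\in\mathcal K}|\operatorname{av}\ell_t(h)|.$$
Write $E_*Z=E(Z1_{G_n})$ and $|z|_t^2=z^\top\hat\Sigma_tz$. Since $\alpha_t=0$ off $\mathcal S$, (3.3) gives, on $G_n$,
$$\hat\psi-\psi(\eta_0)=\operatorname{av}\alpha_t^\top\xi_t-\operatorname{av}\ell_t(h_{\eta_0}).\tag{B.5}$$
The last term is at most $\Delta$ in absolute value.

*Step 1: Imbalance and variance.* We claim that
$$\limsup_{n\to\infty}\big\{2\lambda E_*\Delta+E_*\operatorname{av}|\alpha_t|_t^2\big\}\le\sigma^2.\tag{B.6}$$
Fix $\alpha\in\mathcal A_\vartheta$. Put $z=\lambda\hat\Sigma_t^{-1/2}h_t^1(W_t)$, $\bar z=\operatorname{clip}(z)$ and $z'=\hat\Sigma_t^{1/2}\alpha(W_t)$. For large $n$, $z'$ lies in the clipping disc, so $(z'-\bar z)^\top(z-\bar z)\le0$. Therefore
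$$\lambda\{\alpha(W_t)-\alpha_t\}^\top h_t^1(W_t)=(z'-\bar z)^\top z\le(z'-\bar z)^\top\bar z\le\tfrac12\{|\alpha(W_t)|_t^2-|\alpha_t|_t^2\}.$$
Combining this with Lemma B.1 gives
$$2\lambda\Delta+\operatorname{av}|\alpha_t|_t^2\le\operatorname{av}|\alpha(W_t)|_t^2+2\lambda\operatorname{av}\{h_t^0-\alpha(W_t)^\top h_t^1(W_t)\}+C\lambda\kappa\ln n.\tag{B.7}$$

On $G_n$ the support of $\alpha$ lies in $\mathcal S$. Lemmas B.4 and B.5, applied to $\eta$ and to $\bar\eta$, give $|h^0-\pi(\alpha^\top h^1)|\le CR_n$ on $\mathcal K$. By the last assertion of Lemma B.1,
$$|h_t^0-\pi(\alpha^\top h_t^1)|\le CR_n\ln n.$$
Lemma B.2, applied to $F_t=1_{G_n}\alpha^\top h_t^1$, gives
$$|E_*\{\alpha(W_t)^\top h_t^1(W_t)-\pi(\alpha^\top h_t^1)\}|\le C\kappa.$$
By (B.1) and the choice of $\lambda$, we have $\lambda(R_n+\kappa)\ln n\to0$, both for $\tau<2$ and for $\tau\ge2$. Taking $E_*$ in (B.7) thus bounds the left side of (B.6) by $\pi(\alpha^\top\Sigma\alpha)$. The procedure does not depend on $\alpha$, so Lemma B.3 lets us send $\alpha$ to $\alpha^*$. This proves (B.6).

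The variables $1_{G_n}\alpha_t^\top\xi_t$, $t>n_0$, are martingale differences. Hence (B.5) and (B.6) give
$$\hat\psi-\psi(\eta_0)=O_p(n^{-1/2}+\lambda^{-1}).\tag{B.8}$$

*Step 2: Convergence of the weights.* Let $\tau<2$. Then (B.6) gives $\sqrt n\,E_*\Delta\to0$. For a fixed direction in (3.5),
$$\sqrt n(M_{\eta_n}-M_0)\to D[\theta,a,b]\ \text{ uniformly},\qquad\sqrt n\{\psi(\eta_n)-\psi(\eta_0)\}\to\vartheta^\top\theta.$$
By Lemma B.5(b), $|\operatorname{av}\ell_t(h_{\eta_n}-h_{\eta_0})|\le2\Delta$ on $G_n$. Multiplying by $\sqrt n$ and using (B.6), we obtain
$$E_*\operatorname{av}\alpha_t^\top D[\theta,a,b](W_t)\to\vartheta^\top\theta.$$
Take $\theta=\mathcal I^{-1}\vartheta$. Then $\Sigma\alpha^*=\tilde D\theta$ is an $L^2(\pi)$ limit of functions $D[\theta,a,b]$ with $a,b\in C_c^\infty$. By Cauchy–Schwarz and (B.6),
$$E_*\operatorname{av}\alpha_t^\top(\Sigma\alpha^*)(W_t)\to\sigma^2.$$
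Lemma B.5 and truncation of $\alpha^*$ give $E\operatorname{av}|\{\hat\Sigma_t-\Sigma(W_t)\}\alpha^*(W_t)|^2\to0$. Expanding the square now yields
$$\limsup E_*\operatorname{av}|\alpha_t-\alpha^*(W_t)|_t^2\le\sigma^2-2\sigma^2+\sigma^2=0.$$
Since $\hat\Sigma\ge L^{-1}I$, the martingale isometry and (B.5) give
$$\hat\psi-\psi(\eta_0)=\vartheta^\top\mathcal I^{-1}\operatorname{av}\tilde D(W_t)^\top\Sigma(W_t)^{-1}\xi_t+o_p(n^{-1/2}).\tag{B.9}$$

*Step 3: From entries to subspaces.* Near $\Pi(\eta_0)$, the coordinate of the leading eigenspaces is a smooth function of the two symmetric matrices. This function is a left inverse of $\theta\mapsto\Pi$. So (B.8) gives the rate for $\tau\ge2$. For $\tau<2$, the delta method, (B.9) and $n_0=o(n)$ give the expansion in (3.4). The normal limit follows from the central limit theorem for stationary, ergodic, square integrable martingale differences. This proves Theorem 3.1.

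For Theorem 3.2, delete the second coordinate throughout. Then $Q=1$, the objects $g,\Gamma,B,b,\omega_2$ disappear, and (B.2) becomes $U_{0*}\omega_1=0$. The bound (2.4) holds with $\tau=d/s$. Lemmas B.3–B.5 reduce to their parts about the mean, and Steps 1 and 3 give the stated rates. ∎

### B.5. Proof of Theorem 3.3

The factors in (3.6) are $1+O(n^{-1/2})$ and have conditional mean one. By (A5), the conditional mean of $Y_t$ under $P_n$ is $M_0+\Sigma\Sigma^{-1}(M_{\eta_n}-M_0)=M_{\eta_n}$, evaluated at $W_t$. This is the first assertion.

With $D=D[\theta,a,b]$, a Taylor expansion and the ergodic theorem give
$$\ln\frac{dP_n}{dP}=\frac1{\sqrt n}\sum_{t=1}^nD(W_t)^\top\Sigma(W_t)^{-1}\xi_t-\frac12\pi(D^\top\Sigma^{-1}D)+o_p(1).$$
The experiments are thus locally asymptotically normal over a linear space of directions. By (B.3), the functional $D\mapsto\vartheta^\top\theta$ has representer $\tilde D\mathcal I^{-1}\vartheta$ in the closure of that space, with squared norm $\vartheta^\top\mathcal I^{-1}\vartheta$.

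The convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2) says that in this situation the limit law of a regular estimator has, as a convolution factor, the centred Gaussian law with these variances. Finally, (3.4), (B.3) and Le Cam's third lemma give $\sqrt n\,\hat\theta\Rightarrow N(\theta,\mathcal I^{-1})$ under $P_n$. So $\hat\theta$ is regular. ∎

### B.6. Proof of Theorem 3.4

The notation introduced here is local to this proof. We correlate a rough perturbation of the mean with the shape of the error density, so that it conceals a change in $\Gamma_0$.

*Step 1: Parameters.* Let $I_0=[-1,1]$, $I_1=[2,3]$ and $I_2=[5,6]$, and let $c>0$ be a small constant. Choose $\varphi\in C_c^\infty((-1,1)^d)$ with $\sum_{i\in\mathbb Z^d}\varphi(u-i)^2=1$. Let $\sigma_l$ and $\zeta_{l,i}$, for $l\ge1$ and $i\in\mathbb Z^d$, be independent uniform signs. Put
$$a_l=c^2l^{-2},\qquad\delta_l=a_l2^{-ls},\qquad b_l(u)=\sum_i\zeta_{l,i}\varphi(2^lu-i),$$
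$$F(u)=c|u|^2+\sum_l\sigma_l\delta_lb_l(u),\qquad\gamma=\frac1{100}+\sum_l\sigma_la_l\delta_l.$$
Let $f_0$ be $F$ times a smooth cutoff that equals one on $I_1^d$ and has support in $(1,5)^d$. Since $\|b_l\|_s\le C2^{ls}$, the norm $\|f_0\|_s$ is bounded uniformly in the signs. Let $\Phi_0$ consist of the first $d$ coordinate vectors.

Let $\chi$ be smooth, equal to zero on $(-\infty,12]$ and to one on $[20,\infty)$. With $y_j=\varepsilon_{t-j}^2$, define
$$v_t=\frac13+c\,\chi(y_1+\gamma y_2)\Big\{y_1+\gamma y_2+\sum_{j=3}^{\tilde d+1}y_j^2\Big\}.$$
This has the form (2.2). The first column of $\Gamma_0$ is proportional to $(1,\gamma,0,\dots,0)^\top$, and the others are the coordinate vectors $3,\dots,\tilde d+1$. After a cutoff outside the bounded range of its argument, $g_0$ is infinitely differentiable with uniformly bounded Hölder norm.

*Step 2: The process.* Let $\phi\ge0$ be a function on $I_1\cup I_2$. Extend it to $I_0$ by the unique quadratic polynomial that gives total mass $1$, first moment $\mu$ and second moment $v+\mu^2$. Call the result $k[\phi,\mu,v]$. It is affine in $(\phi,\mu,v+\mu^2)$. If $\phi$, $\mu$ and $v-1/3$ are $O(c)$, it equals $1/2+O(c)$ on $I_0$ and is a density.

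For $u\in I_1^d$ and $x\in I_2$ put
$$z_l=x-c|u|^2-\sum_{j<l}\sigma_j\delta_jb_j(u),\qquad\phi_u(x)=c\prod_{l\ge1}\Big\{1+\frac{a_lb_l(u)u_1^2}{2z_l}\Big\}.$$
For small $c$ we have $|f_0|\le0.1$, $0<\gamma<0.02$, $z_l\ge4.9$ and $c/2\le\phi_u\le2c$.

Call $t$ *active* if $u^{(t)}=(x_{t-1},\dots,x_{t-d})\in I_1^d$. Given the past, draw $x_t$ from
$$\begin{cases}k[\phi_u1_{I_2},F(u),1/3],\ \ u=u^{(t)},&\text{if $t$ is active},\\ k[0,0,v_t],&\text{if $t-1$ is active and $t$ is not},\\ k[c1_{I_1},0,1/3],&\text{otherwise}.\end{cases}$$
This is a Markov chain of order $m$ whose transition densities are at least $1/4$ on $I_0$. By Doeblin's condition it has a unique stationary law, which is geometrically $\beta$-mixing. The same lower bound gives $\Sigma\ge L^{-1}I$ for a fixed $L$.

Equation (2.1) holds because $f_0(u^{(t)})=0$ at inactive times. If $x_{t-1}\notin I_2$, then $y_1+\gamma y_2<12$ and $v_t=1/3$. A value in $I_2$ occurs only at an active time, and two consecutive times are never active. So (2.2) holds too. If $t$ is active, $u^{(t)}=u$ and $x_t=x\in I_2$, then $\varepsilon_{t-j}=u_j$ for $j\le d$. As $\tilde d\le d$,
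$$v_{t+1}=\frac13+c\Big\{(x-F(u))^2+\gamma u_1^2+\sum_{j=2}^{\tilde d}u_j^4\Big\}.\tag{B.10}$$

The rule in force depends only on which intervals contain the earlier values. Each rule has a density bounded above and below on the intervals it charges. On each product of $m$ intervals, $\pi$ is therefore either zero or between two positive constants, which gives (A2).

On $I_1^d$ we have $\nabla f_0=2cu+O(c^2)$. In the situation of (B.10), $\nabla g_0=c(\sqrt{1+\gamma^2},2u_2^2,\dots,2u_{\tilde d}^2)^\top$. Both gradients span their spaces as $u$ varies, which gives (A3). Thus (A1)–(A5) hold for every choice of signs.

*Step 3: Reduction to pairs.* Form the *skeleton* of the series by erasing $(x_t,x_{t+1})$ at every active $t$. Erased values never lie in $I_1$, so their actual values do not affect later draws outside their own pair. The law of the skeleton is therefore free of the signs. Given the skeleton and the signs, the erased pairs are independent. A pair with $u^{(t)}=u$ has density
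$$k_u(x,y)=\begin{cases}\tfrac12k[\phi_u1_{I_2},F(u),1/3](x),&x\in I_0,\\ \phi_u(x)\,k[0,0,v](y),&x\in I_2,\end{cases}\qquad y\in I_0,$$
where $v$ is given by (B.10). This density is bounded below on its support. Changing $\sigma_l$ changes it uniformly by $O(\delta_l)$, and hence by $O(\delta_l^2)$ in squared Hellinger distance.

*Step 4: Exact matching for one pair.* For fixed $u$, the variable $b=b_j(u)$ satisfies $Eb=Eb^3=0$ and $Eb^2=1$. Averaging over the signs $\zeta_{j,i}$ of level $j$ gives
$$E\Big(1+\frac{a_jbu_1^2}{2z_j}\Big)=1,$$
$$E\Big[\Big(1+\frac{a_jbu_1^2}{2z_j}\Big)\big\{(z_j-\sigma_j\delta_jb)^2+\sigma_ja_j\delta_ju_1^2\big\}\Big]=z_j^2+\delta_j^2.$$
Note that $z_j-\sigma_j\delta_jb=z_{j+1}$. Let $\phi^{<l}$ and $\gamma^{<l}$ be $\phi_u(x)$ and $\gamma$ with only the levels $j<l$ retained. Let $E_l$ average over all $\zeta_{j,i}$ with $j\ge l$. Truncate at a finite level, apply the two identities from the top level downwards, and pass to the limit by bounded convergence. This gives
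$$E_l\phi_u(x)=\phi^{<l},\qquad E_l\big[\phi_u(x)\{(x-F(u))^2+\gamma u_1^2\}\big]=\phi^{<l}\Big\{z_l^2+\gamma^{<l}u_1^2+\sum_{j\ge l}\delta_j^2\Big\}.$$
These expressions are free of $\sigma_l$, and so are $E_lF(u)$ and $E_lF(u)^2$. The density $k_u$ is affine in $(\phi_u,F,F^2,\phi_uv)$. Hence $E_lk_u$ does not depend on $\sigma_l$.

*Step 5: Testing.* Given $n$, choose $l$ with $2^{l-1}<n^{2/(2s+d)}\le2^l$. Condition on the skeleton, on $\sigma_j$ for $j\ne l$, and on $\zeta_{j,i}$ for $j<l$. Consider the two joint laws of the pairs at active times in $[-m,n]$ that correspond to $\sigma_l=\pm1$.

Join two such times if $|u^{(t)}-u^{(t')}|_\infty<2^{1-l}$. Different connected components involve disjoint sets of the remaining signs, so they are independent under both laws. By Step 4, an isolated pair has the same law under both. By Step 3, convexity and subadditivity, a component of size $k$ contributes at most $Ck\delta_l^2$ to the squared Hellinger distance. That distance is therefore at most $C\delta_l^2$ times the number of edges.

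The runs $u^{(t)}$ and $u^{(t')}$ of distinct active times are disjoint, and all transition densities are bounded. So the expected number of edges is at most $Cn^22^{-ld}$. The expected squared Hellinger distance is at most
$$Cn^22^{-ld}\delta_l^2\le Cl^{-4}\to0.$$

Changing $\sigma_l$ moves $\gamma$ by $2a_l\delta_l$. It therefore moves $\Gamma_0\Gamma_0^\top$ by at least $2c_0n^{-2s/(2s+d)}(\ln n)^{-4}$, for a constant $c_0>0$. By the two-point testing inequality, the probability in Theorem 3.4, averaged over all signs, is at least $1/2-o(1)$. The distribution of the signs does not depend on $n$. By the reverse Fatou lemma, the average of the upper limit of this probability is at least $1/2$. Some choice of signs therefore has upper limit at least $1/2$. ∎
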